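# Robust Option Bounds and Optimal Stopping: A Nearly Linear Error in the Jump Size for Lipschitz Claims

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study the option pricing game in which an adversary chooses the returns of one stock, each at most $m$ in size, with squares summing to at most $q^2$. Interest is zero, $2m\le q\le1$, and there are at least $q^2/m^2$ periods. We consider all claims that are Lipschitz in the log price path, read on the clock of realized variance, and $\frac12$-Hölder in that clock. The optimal upper bound for such a claim equals the Black–Scholes price of its American version, up to $O(m\log^3(q/m))$. An error of order $m\log(q/m)$ cannot be avoided. The proof shows that an $N$-step Lipschitz stopping game has the same value, up to $O(\log^3N)$, for all martingales with sub-exponential steps whose variance accrues at unit rate up to a bounded error. As a consequence, binomial prices of Lipschitz path-dependent American and game options converge at the rate $N^{-1/2+o(1)}$ when interest is zero. The Skorokhod embedding gives $N^{-1/4+o(1)}$.

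## 1. Introduction

Work on regret minimization has produced option price bounds that rest on no model of the stock. In the game of DeMarzo, Kremer and Mansour (2005), an adversary picks the returns, subject to a bound $m$ on each return and a budget $q^2$ on their sum of squares. The optimal bound for a claim is the least capital that covers it on every such path. Those authors study the call option and compare its bound with the Black–Scholes price. This raises a general question. Which prices does a variance budget enforce for an arbitrary claim, and how much do jumps add?

We answer it for Lipschitz path-dependent claims, with no convexity assumption. The adversary need not spend his whole budget, and his freedom to stop acts as a right of early exercise. The benchmark is therefore an American price. Under the assumptions of Section 2, Theorem 2 states that

$$|\,\text{optimal bound}-\text{American Black–Scholes price}\,|\le Cm\log^3(q/m).$$

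Proposition 2 shows that only the power of the logarithm could be improved.

Early exercise is the difficulty. There are two classical ways to compare a martingale with Brownian motion. The Skorokhod embedding respects stopping times, but its error is of order $\sqrt m$. The coupling of Komlós, Major and Tusnády (KMT) has error of order $m\log(1/m)$, but it looks into the future, so it does not carry stopping times to stopping times.

Our main step, Theorem 1, shows that the accuracy of the second method survives early exercise, at a cost of two logarithms. We smooth the exercise decision by exponential weights and split the value into dyadic early exercise premia. Each premium is sensitive to the path only to the extent that exercise is likely in its window. An adversary can therefore exploit many premia only by passing up many chances to stop, and this costs him more than he gains.

The same theorem gives a strong approximation that preserves a prescribed stopping time (Corollary 1). It also gives the nearly optimal convergence rate of binomial trees for American and game options (Corollaries 2 and 3).

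### 1.1. Illustration

**EXAMPLE 1 (A budget creates an exercise right).** Take a butterfly spread whose payoff peaks at the current stock price. The adversary may choose zero returns throughout, so the optimal bound is the peak payoff. This exceeds the European Black–Scholes price for every positive volatility, and it equals the American price.

**EXAMPLE 2 (Close paths, different values).** The holder receives $1/2$ if she stops at date 1, and $|x_2|$ if she waits until date 2. In the first model $x_1=0$, and $x_2$ is $0$ with probability $1/2$ and $\pm1$ otherwise. The value is $1/2$. In the second model $x_1=\pm\varepsilon$, and a further move of $\pm1$ occurs exactly when $x_1>0$. The value is $3/4$. Both models are martingales, and their paths can be coupled within $\varepsilon$. One accurate coupling is thus not enough to compare American prices.

### 1.2. Literature Review

Gofer and Mansour (2011) extend regret-based bounds to lookback options. Abernethy, Frongillo and Wibisono (2012) and Abernethy, Bartlett, Frongillo and Wibisono (2013) prove that related games converge to Black–Scholes for convex European payoffs. Lam and Liu (2014) treat American and non-convex payoffs when each return lies in a fixed set and there is no overall budget. For continuous paths, pricing on the clock of realized variance goes back to Bick (1995) and Mykland (2000). Its pathwise theory is due to Vovk (2012) and Beiglböck et al. (2017).

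The closest result on rates is that of Kifer (2006). Using the Skorokhod embedding, he bounds the error of $N$-step binomial trees for Lipschitz path-dependent game options by a multiple of $N^{-1/4}(\log N)^{3/4}$. We know of no better rate for that class. Faster rates are known for smooth Markovian rewards and for the put; see Lamberton and Rogers (2000) and Lamberton (2002). Example 2 is a standard kind of example from the theory of adapted distances (Backhoff-Veraguas et al. (2020)).

Komlós, Major and Tusnády (1975, 1976) treat independent steps, and Berkes, Liu and Wu (2014) treat a class of stationary sequences. We need a martingale version as a tool, and we prove it in the Appendix. That proof combines Lindeberg's replacement method with the drift of Föllmer (1985). The smoothed stopping recursion that we use is familiar from dynamic discrete choice (Rust (1987)).

## 2. Model

There are $n$ periods and the interest rate is zero. The stock starts at $S_0=1$ and follows $S_j=S_{j-1}(1+r_j)$. The adversary chooses the returns from

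$$\Psi_n=\Big\{r\in\mathbb R^n:\ |r_j|\le m,\ \sum_jr_j^2\le q^2\Big\}.$$

We assume $0<2m\le q\le1$ and put $N=\lfloor q^2/m^2\rfloor$. The realized variance at date $j$ is $Q_j=\sum_{i\le j}r_i^2$. The *log price in variance time* is $z(t)=\log S_j$, where $j$ is the largest index with $Q_j\le t$.

**DEFINITION 1.** A *regular claim* is a function $F(t,z)$ of $t\in[0,q^2]$ and a càdlàg path $z$ such that, for $s\le t$,

$$|F(t,z)-F(t,z')|\le\sup_{u\le t}|z(u)-z'(u)|,\tag{1}$$

$$|F(t,z)-F(s,z)|\le\sqrt{t-s}+\sup_{s\le u\le t}|z(u)-z(s)|.\tag{2}$$

It pays $F(Q_n,z)$ at date $n$.

Up to a constant multiple, this class contains puts, spreads, butterflies, puts on the running minimum, the maximum drawdown and the volatility swap. It also contains every function, Lipschitz for the maximum norm, of log prices sampled at given levels of realized variance. Calls, lookback calls and other claims that are Lipschitz in the price itself are treated in Section 4.4.

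**DEFINITION 2.** The *optimal bound* $V_n(F)$ is the least $c$ for which there are positions $\Delta_j=\Delta_j(r_1,\dots,r_{j-1})$ with

$$c+\sum_j\Delta_jr_j\ge F(Q_n,z)\qquad\text{for all }r\in\Psi_n.$$

Such a strategy also covers exercise at any earlier date, since all later returns may be zero.

Let $B$ be a standard Brownian motion and $Z(t)=B(t)-t/2$. The *American Black–Scholes price* is

$$\operatorname{Am}(F)=\sup_{\sigma\le q^2}E\,F(\sigma,Z),$$

where $\sigma$ ranges over the stopping times of $B$.

## 3. Stopping Games

In this section $N\ge2$ is arbitrary, $K\ge3$ is fixed, and constants $C$ depend only on $K$. The norm $\|\cdot\|$ is the maximum norm.

**DEFINITION 3.** A martingale $(M_k,\mathcal F_k)_{k\le N}$ with $M_0=0$ is *$K$-regular* if there is an adapted process $A$ with $A_0=0$ such that $M_k^2-A_k$ is a martingale and

$$|A_k-k|\le K,\qquad E\big[e^{|M_k-M_{k-1}|/K}\mid\mathcal F_{k-1}\big]\le K.$$

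The simple random walk and the standard Gaussian random walk $W$ are $K$-regular.

Let $f_k\le g_k$ be 1-Lipschitz functions of $(x_0,\dots,x_k)$, for $k\le N$. We assume nothing about their dependence on $k$. A buyer chooses a stopping time $\tau\le N$, a seller chooses a stopping time $\sigma\le N$, and the buyer receives

$$R(\tau,\sigma)=f_\tau(M)\,1_{\{\tau\le\sigma\}}+g_\sigma(M)\,1_{\{\sigma<\tau\}}.$$

We also allow $g\equiv+\infty$ and $\sigma=N$, which is ordinary optimal stopping.

**THEOREM 1.** *There are a number $U_0$ and two stopping rules $\tau^*,\sigma^*$, which use only the observed path, with the following property. For every $K$-regular martingale and all stopping times $\tau,\sigma$ of its filtration,*

$$E\,R(\tau,\sigma^*)\le U_0+C\log^3N,\qquad E\,R(\tau^*,\sigma)\ge U_0-C\log^3N.$$

Thus all these martingales give the game nearly the same value, and one pair of rules is nearly optimal for all of them. The proof uses the following coupling, which is proved in the Appendix and need not respect any filtration.

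**PROPOSITION 1.** *Let $M$ be $K$-regular, with $N\ge1$ steps. On an extension of the probability space there is a Brownian motion $B$, independent of $\mathcal F_0$, such that for all $y\ge0$*

$$P\Big(\max_{k\le N}|M_k-B(k)|>C(1+\log N+y)\Big)\le e^{-y}.$$

We apply it with $2K$ in place of $K$. It yields a number $L$, with $1\le L\le C\log N$, such that the coupling error $\delta$ of every $2K$-regular martingale with at most $N$ steps satisfies

$$E[\delta;\ \delta>L]\le1/N.\tag{3}$$

### 3.1. Exponential weights for stopping

For a function $\phi$ of $(x_0,\dots,x_l)$ and $k\le l$, write

$$P_k\phi(x_0,\dots,x_k)=E\,\phi(x_0,\dots,x_k,\,x_k+W_1,\dots,x_k+W_{l-k}).$$

This operator does not increase Lipschitz constants, and $P_kP_h=P_k$ for $k\le h$.

Put $J=\lceil\log_2N\rceil$ and $\eta=260LJ$. Starting from $U_N=f_N$, define

$$c_k=P_kU_{k+1},\qquad \hat c_k=\eta\log\big(e^{f_k/\eta}+e^{c_k/\eta}\big),\qquad U_k=-\eta\log\big(e^{-g_k/\eta}+e^{-\hat c_k/\eta}\big).$$

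By induction, all these functions are 1-Lipschitz. We write $U_0$ for the value at $x_0=0$.

With $\varphi(u)=\log(1+e^u)$, put

$$a_k=\eta\,\varphi\Big(\frac{f_k-c_k}\eta\Big),\qquad b_k=\eta\,\varphi\Big(\frac{\hat c_k-g_k}\eta\Big),\qquad d_k=\frac{a_k+b_k}\eta.$$

Then $a_k,b_k\ge0$ and $U_k=c_k+a_k-b_k$. If $g\equiv+\infty$, then $b_k=0$.

For $h<l\le N$ define

$$\rho_{h,l}=U_h-P_hU_l,\qquad \pi_{h,l}=\min\Big\{1,\sum_{h\le s<l}d_s\Big\}.$$

The function $\rho_{h,l}$ is the premium for the right to stop in the window $[h,l)$, and it is 2-Lipschitz. The function $\pi_{h,l}$ measures how likely that right is to be used.

**LEMMA 1.** *If $\|x-x'\|\le\delta\le\eta$, then*

$$\pi_{h,l}(x')\le e^2\pi_{h,l}(x),\qquad|\rho_{h,l}(x')-\rho_{h,l}(x)|\le2e^2\delta\,P_h\pi_{h,l}(x).$$

**PROOF.** Regard $U_s$ and $d_s$ as smooth functions of the numbers $(f_s,g_s,c_s)$. If each of these moves by at most $\eta$, the two arguments of $\varphi$ move by at most 2. Since $0<\varphi'\le\varphi$, the value of $d_s$ grows by a factor of at most $e^2$. This proves the first inequality.

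For the second, continue $x$ and $x'$ after date $h$ with the same Gaussian increments. Call the resulting paths $y$ and $y'$, and let $E_s$ denote expectation given the increments up to date $s$. Put $\theta_s=U_s(y')-U_s(y)$. Then $|\theta_s|\le\delta$ and $c_s(y')-c_s(y)=E_s\theta_{s+1}$.

The partial derivatives of $U_s$ in $(f_s,g_s,c_s)$ are nonnegative and sum to one. The derivative in $c_s$ is $e^{-d_s}$. Integrating along the segment between the two triples gives

$$\theta_s=w_sE_s\theta_{s+1}+(1-w_s)\theta'_s.$$

Here $w_s$ and $\theta_s'$ are adapted, $|\theta_s'|\le\delta$, $0\le w_s\le1$, and $1-w_s\le e^2d_s(y)$.

Let $w=\prod_{h\le s<l}w_s$. Iterating the last display gives $|\theta_h-E[w\theta_l]|\le\delta E[1-w]$. Hence

$$|\rho_{h,l}(x')-\rho_{h,l}(x)|=|\theta_h-E\theta_l|\le2\delta E[1-w].$$

Finally, $1-w\le e^2\pi_{h,l}(y)$. ♦

### 3.2. The cost of passing up exercise

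Under the Gaussian walk, $U_k+\sum_{s<k}(a_s-b_s)$ is a martingale. The next lemma bounds its failure to be one under $M$.

**LEMMA 2.** *For every $K$-regular $M$ and every stopping time $\tau\le N$,*

$$\Big|E\Big[U_\tau(M)+\sum_{s<\tau}(a_s-b_s)(M)\Big]-U_0\Big|\le\frac\eta2+\frac12E\sum_{s<\tau}(a_s+b_s)(M).$$

**PROOF.** Let $X$ follow $M$ until $\tau$ and take independent standard Gaussian steps afterwards. Add those steps to the filtration, which we still call $(\mathcal F_k)$. Then $X$ is $K$-regular, with $A_{k\wedge\tau}+(k-\tau)_+$ in the role of $A_k$. Restarted at any fixed date, it is $2K$-regular.

*Splitting the error.* For $k<l$ put

$$\varepsilon(k,l)=E\big[U_l(X)-P_kU_l(X)\big].$$

On $\{\tau\le k\}$, the future of $X$ is a Gaussian walk independent of $\mathcal F_k$, so this event contributes nothing. Since $U_k=c_k+a_k-b_k$, the quantity inside the absolute value in the lemma equals $\sum_{k<N}\varepsilon(k,k+1)$.

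For $k<h<l$, the definition of $\rho_{h,l}$ gives

$$\varepsilon(k,h)+\varepsilon(h,l)=\varepsilon(k,l)+T(k,h,l),$$

where

$$T(k,h,l)=E\big[1_{\{\tau>k\}}\big(\rho_{h,l}(X)-P_k\rho_{h,l}(X)\big)\big].$$

Bisect $[0,N)$ repeatedly, splitting $[k,l)$ at $h=\lfloor(k+l)/2\rfloor$, until all intervals have length one. There are $N-1$ splits on $J$ levels, and the intervals on each level are disjoint. We obtain

$$\sum_{k<N}\varepsilon(k,k+1)=\varepsilon(0,N)+\sum_{\text{splits}}T(k,h,l).\tag{4}$$

Since $U_N$ is 1-Lipschitz, (3) gives $|\varepsilon(0,N)|\le L+1$.

*One split.* Write $\rho=\rho_{h,l}$ and $\pi=\pi_{h,l}$. Apply Proposition 1 to $X$ restarted at $k$. This gives a path $X'$ that equals $X$ up to $k$ and is then a Gaussian walk independent of $\mathcal F_k$. The distance $\delta=\max_{s\le l}|X_s-X'_s|$ satisfies (3), and

$$T(k,h,l)=E\big[1_{\{\tau>k\}}(\rho(X)-\rho(X'))\big].$$

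On $\{\delta\le L\}$ we use Lemma 1 with base point $X'$, and elsewhere we use the Lipschitz bound. Thus

$$|T(k,h,l)|\le2e^2L\,E\big[1_{\{\tau>k\}}P_h\pi(X')\big]+2/N.$$

Because $X'$ is a Gaussian walk after $k$, we may replace $P_h\pi(X')$ by $\pi(X')$ in this expectation. Lemma 1 also gives $\pi(X')\le e^2\pi(X)+1_{\{\delta>L\}}$. Since $L\,P(\delta>L)\le1/N$, we conclude that

$$|T(k,h,l)|\le110L\,E\big[1_{\{\tau>k\}}\pi_{h,l}(X)\big]+17/N.\tag{5}$$

*One level.* Among the intervals $[k,l)$ on a given level, at most one has $k<\tau<l$. Those with $l\le\tau$ involve only dates at which $X=M$. Therefore, on every path,

$$\sum_{\text{one level}}1_{\{\tau>k\}}\pi_{h,l}(X)\le1+\sum_{s<\tau}d_s(M).$$

Summing (5) over all levels, we find that the right side of (4) has absolute value at most

$$L+18+110LJ\Big(1+E\sum_{s<\tau}d_s(M)\Big)\le\frac\eta2\Big(1+E\sum_{s<\tau}d_s(M)\Big).$$

This is the stated bound. ♦

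**PROOF OF THEOREM 1.** Let $\tau^*$ be the first $k<N$ with $a_k>\eta/N$. Let $\sigma^*$ be the first $k<N$ with $b_k>\eta/N$. Each rule stops at $N$ if there is no such $k$.

Fix $\tau$ and put $\nu=\tau\wedge\sigma^*$. Then $\sum_{s<\nu}b_s\le\eta$, so Lemma 2 gives

$$EU_\nu\le U_0+\frac\eta2-\frac12E\sum_{s<\nu}a_s+\frac32E\sum_{s<\nu}b_s\le U_0+2\eta.$$

For $k<N$ we have $U_k\ge\min(g_k,\hat c_k)-\eta\log2\ge f_k-\eta\log2$. If $b_k>\eta/N$, then $\hat c_k>g_k-\eta\log N$, and so $U_k\ge g_k-\eta\log(2N)$. Together with $U_N=f_N$, this shows that

$$R(\tau,\sigma^*)\le U_\nu+\eta\log(2N).$$

Now fix $\sigma$ and put $\nu=\tau^*\wedge\sigma$. Then $\sum_{s<\nu}a_s\le\eta$, and Lemma 2 gives $EU_\nu\ge U_0-2\eta$. For $k<N$ we always have $U_k\le g_k$. If $a_k>\eta/N$, then $c_k<f_k+\eta\log N$, and so $U_k\le\hat c_k\le f_k+\eta\log(2N)$. Hence

$$R(\tau^*,\sigma)\ge U_\nu-\eta\log(2N).$$

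Since $\eta\le C\log^2N$, the theorem follows. ♦

### 3.3. A coupling that preserves a stopping time

A *randomized stopping time* of $W$ is a stopping time for the filtration generated by $W$ and an independent uniform variable.

**COROLLARY 1.** *Let $M$ be $K$-regular and let $\tau\le N$ be a stopping time. Then $(M,\tau)$ can be coupled with a Gaussian walk $W$ and a randomized stopping time $\sigma$ of $W$ so that $\sigma=\tau$ and*

$$E\max_{k\le\tau}|M_k-W_k|\le C\log^3N.$$

**PROOF.** Let $\mathcal P$ be the set of sequences $p_k=p_k(W_0,\dots,W_k)\ge0$ with $\sum_{k\le N}p_k=1$. It is convex and weak-star compact in $L^\infty$. For a family $f=(f_k)$ of 1-Lipschitz functions, put

$$\Phi(p,f)=Ef_\tau(M)-E\sum_kp_kf_k(W).$$

Theorem 1, applied to $M$ and to $W$, gives $\min_p\Phi(p,f)\le C\log^3N$ for every $f$.

The function $\Phi$ is affine in each variable and continuous in $p$, which ranges over a compact convex set. Under these conditions the minimax theorem of Fan (1953) gives $\min_p\sup_f\Phi=\sup_f\min_p\Phi$. So a single $p$ works for all $f$. Let $\sigma$ be the first $k$ at which $p_0+\dots+p_k$ reaches an independent uniform variable.

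Each $f_k$ may be an arbitrary constant, so $P(\sigma=k)=P(\tau=k)$ for every $k$. By Kantorovich–Rubinstein duality, $\sup_f\Phi(p,f)$ is the sum over $k$ of the optimal costs of transporting $(M_0,\dots,M_k)$ on $\{\tau=k\}$ to $(W_0,\dots,W_k)$ on $\{\sigma=k\}$. Combine the optimal transports, and complete each path with its conditional law. ♦

## 4. Optimal Bounds

We return to the model of Section 2. We take $K=8$, so all constants in this section are absolute.

### 4.1. Reduction to a stopping problem

Call a finitely supported law on $\Psi_n$ a *martingale law* if each return has conditional mean zero. The following duality is standard, and we include its proof in the Appendix.

**LEMMA 3.** *$V_n(F)$ is the supremum of $E\,F(Q_n,z)$ over martingale laws.*

We associate discrete rewards with a regular claim by setting

$$f_k(x)=\frac1mF(km^2,z_x),\qquad z_x(t)=m\,x_{\min(\lfloor t/m^2\rfloor,\,k)}-\frac t2.$$

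By (1), each $f_k$ is 1-Lipschitz. Let $I_k=[km^2,(k+1)m^2]\cap[0,q^2]$.

**LEMMA 4.** *Suppose that $|z(t)-mx_k+t/2|\le\varepsilon$ for all $k\le N$ and $t\in I_k$. If $k\le N$, $t\in[0,q^2]$ and $|t-km^2|\le m^2$, then*

$$|F(t,z)-mf_k(x)|\le2m+3\varepsilon.$$

**PROOF.** By (1), $|F(km^2,z)-mf_k(x)|\le\varepsilon$. The times $t$ and $km^2$ lie in a common interval $I_i$, on which $z$ varies by at most $2\varepsilon+m^2/2$. Now apply (2). ♦

The next lemma samples the price each time another $m^2$ of the budget has been spent. Its proof is in the Appendix.

**LEMMA 5.** *For every martingale law there are, on an extension of the probability space, an 8-regular martingale $M$ and a stopping time $\tau\le N$ such that*

$$E|F(Q_n,z)-mf_\tau(M)|\le Cm\log N.$$

### 4.2. Comparison to Black and Scholes

**THEOREM 2.** *Let $0<2m\le q\le1$ and $n\ge\lfloor q^2/m^2\rfloor$. For every regular claim $F$,*

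$$|V_n(F)-\operatorname{Am}(F)|\le Cm\log^3(q/m).$$

**PROOF.** Let $U_0$ and $\tau^*$ be given by Theorem 1 for the rewards $f_k$, with $g\equiv+\infty$. Since $\log N\le2\log(q/m)$, it suffices to show that both prices are within $Cm\log^3N$ of $mU_0$.

Lemmas 3 and 5 and Theorem 1 give $V_n(F)\le mU_0+Cm\log^3N$.

For the reverse inequality, let $M$ be a simple random walk and consider the returns $r_j=m(M_j-M_{j-1})$, $j\le N$. For $|r|\le1/2$ we have

$$|\log(1+r)-r+r^2/2|\le|r|^3.\tag{6}$$

Hence the hypothesis of Lemma 4 holds with $x=M$ and $\varepsilon=3m$. The adversary plays these returns until $\tau^*$ and zero afterwards. This is a martingale law on $\Psi_n$, so

$$V_n(F)\ge mEf_{\tau^*}(M)-11m\ge mU_0-Cm\log^3N.$$

On the Brownian side, put $W_k=B(km^2)/m$, with the Brownian filtration at times $km^2$. Lemma 4 applies to $Z$ and $W$ with

$$\varepsilon=\max_{k\le N}\sup_{t\in I_k}|B(t)-B(km^2)|,\qquad E\varepsilon\le Cm\sqrt{\log N}.$$

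A stopping time $\sigma\le q^2$ gives the discrete stopping time $\min(\lceil\sigma/m^2\rceil,N)$. Conversely, $m^2\tau^*$ is a stopping time of $B$. Theorem 1 therefore gives $|\operatorname{Am}(F)-mU_0|\le Cm\log^3N$. ♦

Applying the theorem to $-F$ identifies the optimal lower bound as well. With the same error, the arbitrage-free prices of a regular claim run from $\inf_\sigma EF(\sigma,Z)$ to $\sup_\sigma EF(\sigma,Z)$.

### 4.3. How large the error must be

The adversary below lets the price creep upward and occasionally drop. The argument is the one behind the Erdős–Rényi law for long runs.

**PROPOSITION 2.** *There are absolute constants $c>0$ and $N_0$ such that, if $N\ge N_0$ and $n\ge N\log^2N$, some regular claim satisfies*

$$V_n(F)\ge\operatorname{Am}(F)+cm\log(q/m).$$

**PROOF.** Let

$$F(t,z)=\tfrac12\sup\{z(u)-z(s):\ 0\le s\le u\le\min(t,s+m^2)\}.$$

This claim satisfies (1) and (2) and is nondecreasing in $t$. So $\operatorname{Am}(F)=EF(q^2,Z)\le Cm\sqrt{\log N}$.

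Put $\ell=\lfloor\log\lfloor N/2\rfloor\rfloor$. The adversary uses independent returns, equal to $m/\ell$ with probability $\ell/(\ell+1)$ and to $-m$ otherwise. These have mean zero. A *trial* ends at the first fall or after $\ell^2$ rises. It uses at most $2m^2$ of the budget and at most $\ell^2$ periods. He plays $\lfloor N/2\rfloor$ trials and then stops.

A trial has no fall with probability $(1+1/\ell)^{-\ell^2}\ge e^{-\ell}$. So with probability at least $1-1/e$, some trial has no fall. During that trial the log price rises by at least $\ell m/2$, while realized variance grows by exactly $m^2$. Lemma 3 gives $V_n(F)\ge(1-1/e)\ell m/4$, which proves the claim for large $N$. ♦

### 4.4. Binomial trees and claims that are Lipschitz in the price

A *game option* is given by claims $F\le G$. The buyer may exercise and receive $F$. The seller may cancel at a strictly earlier time and pay $G$.

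**COROLLARY 2.** *Let $q\le1$, $N\ge4$ and $m=q/\sqrt N$, and let $F\le G$ be regular. The value of the game option in the $N$-step binomial model with returns $\pm m$ is within $CqN^{-1/2}\log^3N$ of both its upper and its lower value in the Black–Scholes model. The same holds for American options.*

**PROOF.** Define $g_k$ from $G$ as $f_k$ was defined from $F$. By Lemma 4 and Theorem 1, the binomial value is within $Cm\log^3N$ of $mU_0$.

In the Black–Scholes model, let the seller use $m^2\sigma^*$, and round any buyer's time up to the grid. Rounding does not change who is paid as the first mover. By Lemma 4 and Theorem 1, the upper value is at most $mU_0+Cm\log^3N$.

Next let the buyer use $m^2\tau^*$, and round the seller's time up. Rounding can only turn a cancellation into a tie, which replaces $g_k$ by the smaller $f_k$. So the lower value is at least $mU_0-Cm\log^3N$. For American options take $g\equiv+\infty$. ♦

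Finally, consider claims satisfying, for $s\le t$,

$$|F(t,z)-F(t,z')|\le\sup_{u\le t}|e^{z(u)}-e^{z'(u)}|,$$

$$|F(t,z)-F(s,z)|\le\sqrt{t-s}\,\Big(1+\sup_{u\le t}e^{z(u)}\Big)+\sup_{s\le u\le t}|e^{z(u)}-e^{z(s)}|.$$

These are conditions of the type used by Kifer (2006).

**COROLLARY 3.** *For such claims and $m\le e^{-4}$, Theorem 2 and Corollary 2 hold with the error $Cm\exp\big(5\sqrt{\log(1/m)}\big)$.*

**PROOF.** Put $p=\sqrt{\log(1/m)}\ge2$ and $\lambda=e^{4p}$. The claim $F(t,\min(z,\log\lambda))$ is $2\lambda$ times a regular claim, so its error is at most $C\lambda mp^6\le Cme^{5p}$. It differs from $F$ by at most $(\max S-\lambda)_+$. The same applies to $G$.

Since $pm\le1/2$, we have $p\log(1+r)\le\log(1+pr)+p^2r^2$ for $|r|\le m$. Thus

$$S_j^p\le e^{p^2}\prod_{i\le j}(1+pr_i).$$

Under any martingale law, the maximal inequality for nonnegative martingales gives $P(\max S\ge y)\le e^{p^2}y^{-p}$. The same bound holds for $e^Z$. In each model, therefore,

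$$E(\max S-\lambda)_+\le e^{p^2}\lambda^{1-p}\le m.$$

Lemma 3 needs only a bounded payoff on $\Psi_n$, so it applies to $F$, and the result follows. ♦

## 5. Conclusion

For regular claims on one stock, a variance budget enforces the American Black–Scholes price, and jumps of size $m$ change it by at most $Cm\log^3(q/m)$. Two questions remain. The worst-case error lies between the orders $m\log(q/m)$ and $m\log^3(q/m)$, and we have not determined the exact power. Also, although the nearly optimal exercise rules are explicit, the hedge comes from backward induction and we have no closed form for it.

## 6. Appendix

**PROOF OF PROPOSITION 1.** Constants $C,c>0$ depend only on $K$. We replace the steps of $M$ by Brownian motion one at a time, from last to first. Each replacement moves the path by an amount that decays with the time elapsed since that step.

*Step 1: one replacement.* Let $(\xi,\alpha)$ satisfy

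$$E\xi=0,\qquad E\xi^2=E\alpha,\qquad|\alpha|\le3K,\qquad Ee^{|\xi|/K}\le K.$$

Let $\beta$ be an independent Brownian motion. Put $v_0=6K$ and $Y(v)=\xi+\beta(v-\alpha)$ for $v\ge v_0$. For $0\le s\le1/v_0$ define

$$H(\theta,s)=E\Big[(1-\alpha s)^{-1/2}\exp\frac{2\theta\xi-\alpha\theta^2-s\xi^2}{2(1-\alpha s)}\Big],\qquad\gamma=\partial_\theta\log H.$$

A direct computation shows that $H(x/v,1/v)$ is the density of $Y(v)$ at $x$, divided by the $N(0,v)$ density.

Suppose $|\theta|\le1/(4K)$. The integrand and its derivatives of order at most three are then bounded by $C(1+|\xi|)^6e^{|\xi|/(2K)}$, which is integrable. Jensen's inequality gives $H\ge c$. Moreover $\partial_\theta H(0,0)=E\xi=0$ and $\partial_\theta^2H(0,0)=E[\xi^2-\alpha]=0$. Taylor's theorem yields

$$|\gamma(\theta,s)|\le C(s+\theta^2)\qquad\text{for }|\theta|\le1/(4K).\tag{7}$$

After any time $v\ge v_0$, the process $Y$ has Brownian increments independent of $Y(v)$. So the law of $(Y(w))_{w\ge v}$ has density $H(Y(v)/v,1/v)$ with respect to the Brownian law.

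Put $\Theta(s)=sY(1/s)$ and $\Theta(0)=0$. Time inversion preserves Wiener measure, so the law of $\Theta$ on $[0,s]$ has density $H(\Theta(s),s)$ with respect to it. By Itô's formula and Girsanov's theorem, $\Theta(s)-\int_0^s\gamma(\Theta(u),u)\,du$ is a Brownian motion on $[0,1/v_0]$. Inverting time again, we find that

$$Y(v)-v\int_v^\infty\gamma\Big(\frac{Y(w)}w,\frac1w\Big)\frac{dw}{w^2},\qquad v\ge v_0,\tag{8}$$

is distributed as a Brownian motion on $[v_0,\infty)$. We complete it on $[0,v_0]$ with an independent Brownian bridge.

*Step 2: the construction.* Let $\beta_N$ be a Brownian motion independent of $\mathcal F_N$. Suppose that $\beta_j$ is a Brownian motion independent of $\mathcal F_j$. Apply Step 1 conditionally on $\mathcal F_{j-1}$, with

$$\xi=M_j-M_{j-1},\qquad\alpha=A_j-A_{j-1},\qquad\beta=\beta_j,$$

and a fresh bridge. The result is a Brownian motion $\beta_{j-1}$ independent of $\mathcal F_{j-1}$.

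Put $B_j(t)=M_j+\beta_j(t-A_j)$ and $B=B_0=\beta_0$. For $j\ge1$ put

$$y_j(t)=B_j(t)-M_{j-1},\qquad D_j(t)=B_j(t)-B_{j-1}(t).$$

At $v=t-A_{j-1}\ge v_0$, the quantity $y_j(t)$ is the $Y(v)$ of step $j$, and $D_j(t)$ is the term subtracted in (8).

*Step 3: a likely event.* Fix an integer $\Lambda\ge12K$ and put $\kappa=1/(32K)$. For $k\le N$ define

$$\mathcal E_k=\sum_{d=1}^k\frac{(B(k)-B(k-d))^2}{d^2}+\int_0^\infty(B(k+u)-B(k))^2\sum_{d=1}^N\frac d{(d+u)^4}\,du.$$

Consider the event on which the following hold.

1. $|\beta_j(w)|\le\kappa\Lambda^{1/3}(\Lambda+w)^{2/3}$ for all $j\le N$ and $w\ge0$.
2. $|M_k-M_j|\le\kappa\Lambda$ whenever $0\le k-j\le\Lambda$.
3. $\mathcal E_k\le\Lambda$ for all $k\le N$.

Its complement has probability at most $CN^2e^{-c\Lambda}$. For the first condition, use the reflection principle on the intervals $[0,2^i\Lambda]$. For the second, use Chernoff's bound and the inequality $E[e^{\lambda(M_j-M_{j-1})}\mid\mathcal F_{j-1}]\le e^{C\lambda^2}$, valid for $|\lambda|\le1/(2K)$.

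For the third, note that $E\mathcal E_k\le2(1+\log N)$ and $\sum_dd(d+u)^{-4}\le u^{-2}$. By Hardy's inequalities for sums and integrals, the quadratic form $\mathcal E_k$, evaluated on a path $\psi$, is at most $4\int\psi'^2$. Hence $\mathcal E_k=\sum_i\lambda_i\zeta_i^2$, with independent standard Gaussians $\zeta_i$ and $0\le\lambda_i\le4$. It follows that

$$Ee^{\mathcal E_k/16}=\prod_i(1-\lambda_i/8)^{-1/2}\le e^{E\mathcal E_k/8}\le(eN)^{1/4},$$

and Markov's inequality applies. From now on we work on this event.

*Step 4: a first estimate.* Let $1\le j\le N$ and $u=t-j\ge\Lambda$. Then $v=t-A_{j-1}$ lies in $[u/2,2u]$, so $v\ge v_0$. Conditions 1 and 2 give

$$|y_j(t)|\le4\kappa\Lambda^{1/3}u^{2/3}\le v/(4K).$$

Thus (7) applies at $t$ and at all later times. From (8),

$$|D_j(t)|\le\frac Cu+Cu\int_t^\infty\frac{y_j(t')^2}{(t'-j)^4}\,dt'.\tag{9}$$

Insert the bound on $y_j$ in (9), and also differentiate the subtracted term in (8). This gives

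$$|D_j(t)|\le C(\Lambda/u)^{2/3},\qquad|D_j'(t)|\le C(\Lambda/u)^{2/3}/u.\tag{10}$$

Put $i=\max(j-\Lambda,0)$. By conditions 1 and 2,

$$|B_i(j)-M_{j-1}|+|B_i(j)-M_j|\le C\Lambda.\tag{11}$$

We have the identity

$$y_j(t)-B(t)+B(j)=\sum_{k=i+1}^jD_k(t)+\big(B_i(j)-M_{j-1}\big)+\sum_{k=1}^i\big(D_k(t)-D_k(j)\big).$$

The first two terms are at most $C\Lambda$ in absolute value, by (10) and (11). In the last sum, (10) bounds the term with $j-k=d$ by $C\Lambda^{2/3}\min(d^{-2/3},ud^{-5/3})$. Summing over $d$, we get

$$|y_j(t)-B(t)+B(j)|\le C\Lambda^{2/3}u^{1/3}.\tag{12}$$

*Step 5: the final estimate.* Fix $1\le k\le N$ and put $i=\max(k-\Lambda,0)$. Then

$$M_k-B(k)=\big(M_k-B_i(k)\big)+\sum_{j=1}^iD_j(k).$$

The first term is bounded by (11). For $j\le i$ and $t'\ge k$, (12) gives

$$y_j(t')^2\le3(B(t')-B(k))^2+3(B(k)-B(j))^2+C\Lambda^{4/3}(t'-j)^{2/3}.$$

Insert this in (9) and sum over $d=k-j\ge\Lambda$. The terms $C/d$ contribute at most $C(1+\log N)$. The two Brownian terms contribute at most $C\mathcal E_k\le C\Lambda$. The last term contributes at most $C\Lambda^{4/3}\sum_{d\ge\Lambda}d^{-4/3}\le C\Lambda$.

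Hence $\max_k|M_k-B(k)|\le C(\Lambda+\log N)$, outside an event of probability $CN^2e^{-c\Lambda}$. The construction does not depend on $\Lambda$. Taking $\Lambda$ to be a large multiple of $1+\log N+y$ completes the proof. ♦

**PROOF OF LEMMA 3.** Trading gains have mean zero under a martingale law, so $V_n(F)$ is at least the supremum.

For the converse, let $v_n$ be the payoff, which is bounded on $\Psi_n$. Given $r_1,\dots,r_{j-1}$, the allowed values of $r_j$ form a symmetric interval. Define $v_{j-1}$ as the supremum of $Ev_j$ over finitely supported mean-zero laws on this interval. This is the value at zero of the concave envelope of $v_j$.

Either the interval is $\{0\}$ or zero is an interior point. In both cases there is a $\Delta_j$ with $v_j\le v_{j-1}+\Delta_jr_j$ for all allowed $r_j$. Thus $V_n(F)\le v_0$. Choosing a nearly optimal law at each step gives a martingale law whose expected payoff is arbitrarily close to $v_0$. ♦

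**PROOF OF LEMMA 5.** Continue the returns after date $n$ with independent steps $\pm m$. This does not change $z$ on $[0,Q_n]$, so by (1) it does not change $F(Q_n,z)$.

Put $X_j=\sum_{i\le j}r_i/m$, and let $T_k$ be the first $j$ with $Q_j\ge km^2$. These stopping times are bounded, and $Q_{T_k}<(k+1)m^2$. Define

$$M_k=X_{T_k},\qquad A_k=Q_{T_k}/m^2,$$

and let $\mathcal F_k$ be the information at $T_k$. Optional stopping shows that $M$ and $M^2-A$ are martingales, and $|A_k-k|\le1$.

Let $O_k=\max_{T_k\le j\le T_{k+1}}|X_j-M_k|$. Over this block, $\sum(r_i/m)^2\le2$. The products $\prod_{T_k<i\le j}(1\pm r_i/(2m))$ are nonnegative martingales, and their logarithms are at least $\pm(X_j-M_k)/2-1/2$. The maximal inequality gives

$$P(O_k\ge u\mid\mathcal F_k)\le2e^{(1-u)/2}.$$

Hence $M$ is 8-regular and $E\max_{k\le N}O_k\le C\log N$.

For $t\in I_k$, let $j$ be the largest index with $Q_j\le t$. Then $|X_j-M_k|\le1+O_k$. By (6),

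$$|z(t)-mX_j+t/2|\le mq^2+m^2/2\le2m.$$

So the hypothesis of Lemma 4 holds with $x=M$ and $\varepsilon=m(3+\max_{k\le N}O_k)$.

Finally, let $\tau'$ be the first $k$ with $T_k\ge n$. It is a stopping time, and $(\tau'-1)m^2\le Q_n<(\tau'+1)m^2$. Since $Q_n\le q^2<(N+1)m^2$, the stopping time $\tau=\min(\tau',N)$ satisfies $|Q_n-\tau m^2|\le m^2$. Lemma 4 completes the proof. ♦
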